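# The Cost of an Unknown Metric in Multivariate Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a treatment effect at a point of a two-dimensional policy boundary requires a metric on the running variables, which sets the shape of the estimation window. We ask what it costs not to know this metric. If there are $N$ essentially different candidates, the minimax error is of order $(\log (N+1)/n)^{1/3}$, whereas every linear estimator has error of order at least $(N/n)^{1/3}$. Our main result is the exact asymptotic constant. It is the same for all sufficiently large candidate families, including full bandwidth matrices, and it is strictly larger than the optimal recovery constant that the classical theory of sharp adaptation suggests. Dimension-specific bandwidths are an exception, for which the classical constant is correct. In each case one estimator attains the bound without knowing the size of the curvature.

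## 1 Introduction

In a multivariate regression discontinuity (RD) design, treatment is determined by the side of a boundary on which a vector of scores falls. The scores often have unrelated units, as with an examination result and a poverty index. Any local method must nevertheless decide which observations are near a given boundary point.

Existing approaches make this decision in different ways. The *distance* strategy fixes a metric and runs a univariate RD analysis on the distance to the point. The bias-aware method of Imbens and Wager (2019) bounds the operator norm of the Hessian, which also presupposes a metric. Sawada, Ishihara, Kurisu and Matsuda (2024) observe that the right relative scale is rarely known, and they select a separate local-linear bandwidth for each dimension. In their scholarship application, rescaling the scores moves the distance estimates considerably and their own estimates little.

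However, this evidence does not say how much accuracy must be lost when the metric is learned from the data. Nor does it say what changes when the appropriate window may be tilted relative to the boundary.

In this study, we answer both questions. The regression functions have bounded curvature in one unknown metric from an arbitrary candidate family. The cost is governed by the packing number $N$ of that family in the hyperbolic plane. Linear estimators lose at least a factor of order $N$ in sample size, and the best estimator loses a factor of order $\log N$. We then find the exact minimax risk. For large families, the least favorable regression function is a narrow bump placed on a saddle-shaped background. The background allows the bump to be narrower than the curvature bound alone would permit, and this changes the constant.

We contribute to the literature on sharp nonparametric estimation. Exact constants for sup-norm loss and pointwise adaptation are obtained from an *optimal recovery* problem: maximize $u(0)$ over the smoothness class subject to $\|u\|_2\le1$ (Donoho, 1994; Lepski and Spokoiny, 1997; Klemelä and Tsybakov, 2001). We show that this prescription gives too small a constant for an unknown metric, and we identify the problem that replaces it. We also add to the comparison of location-based and distance-based RD methods. Cattaneo, Titiunik and Yu (2025) bound the accuracy of distance-based estimators over irregular boundaries. We find a loss on a straight boundary.

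The most closely related results concern rates. Klutchnikoff (2005) found a $\log\log$ penalty for a union of anisotropic Hölder classes with a common effective smoothness. Goldenshluger and Lepski (2008) attain that rate by comparing convolved kernels, and our first estimator is an instance of their idea. Lepski and Serdyukova (2014) and Serdyukova (2026) show that an unknown orientation costs a logarithm in index models. Cai and Low (2004) bound the risk over finite unions of convex classes and show that linear estimators are governed by the convex hull. To our knowledge, this literature contains neither matching rates for an arbitrary family of metrics nor the exact constant.

Section 2 states the model and the results. Section 3 evaluates the constants, and Section 4 concludes. The longer proofs are in the Appendices.

## 2 Methods

### 2.1 Set up and curvature classes

Write $r=(x,z)$. The treatment region is $\mathcal T=\{z\ge0\}$, and the regression functions are $m_+$ on $\mathcal T$ and $m_-$ on $-\mathcal T$. The target is $\theta=m_+(0)-m_-(0)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal T)$. For matrices, $\|\cdot\|$ is the operator norm.

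A curvature bound has the form $-Q\preceq\nabla^2m_\pm\preceq Q$ with $Q$ positive definite. We can write uniquely $Q=B(AA^\top)^{-1}$, where $B=\sqrt{\det Q}$ and $A$ lies in the group $G$ of upper triangular matrices with positive diagonal and determinant one. These matrices preserve $\mathcal T$ and preserve area. We call $A$ the *metric*. It is the shape of the appropriate bandwidth matrix. If $Q=\operatorname{diag}(B_1,B_2)$, it prescribes $h_1/h_2=\sqrt{B_2/B_1}$, which is the form of the rule in Sawada et al. (2024).

Let $\mathcal F$ be the class of functions on $\mathcal T$ with 1-Lipschitz gradient. Put $g_A=g\circ A^{-1}$ and $\mathcal F_A=\{g_A:g\in\mathcal F\}$. For $\Lambda\subset G$, let $\mathcal M(B,\Lambda)$ consist of the pairs $(m_+,m_-)$ such that $|\theta|\le1$ and, for some $A\in\Lambda$, both $m_+$ and $m_-(-\,\cdot)$ belong to $B\mathcal F_A$. Define
$$
\mathfrak R_n(\hat\theta)=\sup_{\mathcal M(B,\Lambda)}\{E(\hat\theta-\theta)^2\}^{1/2},\qquad \mathfrak R_n^*=\inf_{\hat\theta}\mathfrak R_n(\hat\theta).
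$$

**Assumption 2.1.**

(a) $R_1,\dots,R_n$ are i.i.d. on $[-1,1]^2$. Their density $f$ is bounded, bounded away from zero, and continuous at $0$.

(b) $Y_i=m_\pm(R_i)+\sigma_\pm\varepsilon_i$ according to the side of $R_i$, where $\sigma_\pm>0$ and the $\varepsilon_i$ are i.i.d. $N(0,1)$, independent of the design.

(c) The nonempty family $\Lambda$ may depend on $n$. It satisfies $\|A\|\le\lambda$ for all $A\in\Lambda$, where $3\le\lambda\le n^a$ for a fixed $a<1/6$.

Condition (c) makes every candidate window shrink to the evaluation point. We maintain Assumption 2.1 throughout, hold $B$, $f$ and $\sigma_\pm$ fixed, and treat $f(0)$ and $\sigma_\pm$ as known.

The distance $\rho(A,\tilde A)=\log\|A^{-1}\tilde A\|$ satisfies $\mathcal F_{\tilde A}\subset e^{2\rho(A,\tilde A)}\mathcal F_A$. The space $(G,2\rho)$ is the hyperbolic plane, where a $\rho$-ball of radius $\log t$ has area $\pi(t-1/t)^2$. Hence, for $t\ge1$,
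$$
\text{a ball of radius }\log t\text{ contains at most }C_\delta t^2\text{ points of a }\delta\text{-separated set.}\tag{2.1}
$$
Let $\Lambda_1$ be a largest 1-separated subset of $\Lambda$, and put $N=|\Lambda_1|$. The leading examples are
$$
\Lambda_{\rm diag}=\{\operatorname{diag}(t,1/t):1/\lambda\le t\le\lambda\},\qquad \Lambda_{\rm full}=\{A\in G:\|A\|\le\lambda\}.
$$
They correspond to dimension-specific bandwidths and to full bandwidth matrices, with $N\asymp\log\lambda$ and $N\asymp\lambda^2$, respectively.

### 2.2 Issues in Distance and Linear Estimators

We use the two-point bound (Tsybakov, 2009, Theorem 2.2): if two models have bounded Kullback–Leibler or $\chi^2$ divergence, then every estimator has, in one of them, a root mean squared error at least a constant times the difference of their targets.

**Proposition 2.1.** *If $\Lambda\supset\Lambda_{\rm diag}$, every estimator that uses only $Y_i$, the treatment status and the Euclidean distance $|R_i|$ satisfies $\mathfrak R_n(\hat\theta)\gtrsim\{\lambda^2/(n\log\lambda)\}^{1/3}$.*

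*Proof.* Take $u\in B\mathcal F$ supported in the unit half-disc with $u(0)>0$, and let $\delta^6=\lambda^2/(n\log\lambda)$. Set $m_-=0$, and compare $m_+=0$ with $m_+(x,z)=\delta^2u(x/(\lambda\delta),\lambda z/\delta)$.

The support of this bump lies in the strip $0\le z\le\delta/\lambda$. Any circle about $0$ that meets the strip inside $[-1,1]^2$ has a fixed fraction of its upper half inside the square. The conditional probability $p(t)$ that a treated unit at distance $t$ lies in the support therefore satisfies
$$
p(t)\lesssim\min\{1,\delta/(\lambda t)\}\,1\{t\le\lambda\delta\}.
$$
Given $t$, the $\chi^2$ divergence between the laws of $Y_i$ is $O(p(t)^2\delta^4)$. The distance has density $O(t)$. Thus the divergence per observation is $O(\delta^6\lambda^{-2}\log\lambda)=O(1/n)$, while the targets differ by $\delta^2u(0)$. ∎

Call an estimator *linear* if it equals $\sum_iW_iY_i$ with weights that depend only on the design. This includes local-polynomial estimators with fixed bandwidths and the estimator of Imbens and Wager (2019) with fixed tuning constants.

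**Proposition 2.2.** *For every $\Lambda$, linear estimators satisfy $\mathfrak R_n(\hat\theta)\gtrsim(N/n)^{1/3}$. For $\Lambda_{\rm diag}$ and $\Lambda_{\rm full}$, a linear estimator attains this order.*

*Proof.* Choose a smooth, compactly supported, radial $u$ on $\mathbb R^2$ with $u(0)>0$, $\int u(x,0)\,dx=0$ and $u|_{\mathcal T}\in B\mathcal F$. With $t=\|A^{-1}\tilde A\|$, the singular value decomposition gives
$$
2\langle u_A,u_{\tilde A}\rangle=t^{-1}\iint u(x/t,z)\,u(x,z/t)\,dx\,dz=O(t^{-3}).
$$
Indeed, the integrand is supported in a fixed square. By evenness it equals $u(0,z)u(x,0)+O(t^{-2})$, and the leading term integrates to zero.

By (2.1), $\sum_{\tilde A\in\Lambda_1}\|A^{-1}\tilde A\|^{-3}$ is bounded. Hence $\bar u=N^{-1}\sum_{A\in\Lambda_1}u_A$ satisfies $\|\bar u\|^2\lesssim1/N$. For $\delta^6=N/n$, the models $m_+=\pm\delta^2\bar u(\cdot/\delta)$, $m_-=0$, have bounded divergence and targets $\pm\delta^2u(0)$. For large $n$ both lie in the convex hull of $\mathcal M(B,\Lambda)$. The mean squared error of a linear estimator is convex in $(m_+,m_-)$, so the lower bound follows. The upper bounds are in Appendix A. ∎

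### 2.3 Our Estimators

Put
$$
\ell=\log(N+1),\qquad h^6=\frac{2(\sigma_++\sigma_-)^2\,\ell}{nf(0)},\qquad \tau_\pm^2=\frac{\sigma_\pm}{\sigma_++\sigma_-}.\tag{2.2}
$$
Divide $[-1,1]^2$ into squares of side $s_n=1/\lceil n^{1/3}\rceil$. In each square, let $\hat m$ be the least squares plane, or zero if that plane is not unique. We fold the control side onto the treated side by setting, for $r\in\mathcal T$,
$$
g_0(r)=h^{-2}\{m_+(\tau_+hr)-m_-(-\tau_-hr)\},
$$
and we define $\hat g$ in the same way from $\hat m$. Then $\theta=h^2g_0(0)$, and $g_0\in B\mathcal F_A$ for the true metric $A$.

A *kernel* will mean a smooth function $k$ that is even in $x$, has compact support in the interior of $\mathcal T$, and satisfies $\langle k,g\rangle=g(0)$ for all affine $g$. Fix one and define
$$
\hat A\in\arg\min_{A\in\Lambda_1}\ \max_{\tilde A\in\Lambda_1}|\langle k_A*k_{\tilde A}-k_{\tilde A},\hat g\rangle|.
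$$
Let $\bar\theta$ be $h^2\langle k_{\hat A},\hat g\rangle$ truncated to $[-1,1]$.

**Theorem 2.1 (Minimax rate).** *For every sequence of families $\Lambda$,*
$$
\mathfrak R_n^*\asymp\mathfrak R_n(\bar\theta)\asymp\{\log(N+1)/n\}^{1/3}.
$$

To state the exact risk, let $\mathcal C_0=\{0\}$ and let $\mathcal C_1$ be the set of functions in $\mathcal F$ that depend only on $z$. Define
$$
\kappa_j=\sup\{u(0):u\in\mathcal F+\mathcal C_j,\ \|u\|\le1\},\qquad j=0,1.
$$
Here $\kappa_0$ is the classical optimal recovery constant. Section 3 proves that $\kappa_0<\kappa_1<\infty$.

**Theorem 2.2 (Exact minimax risk).** *Consider either of the following cases.*

*(a) $\Lambda$ is any family with $\log\log\lambda=o(\log N)$, and $j=1$.*

*(b) $\Lambda=\Lambda_{\rm diag}$ with $\lambda\to\infty$, and $j=0$.*

*Let*
$$
e_n=\kappa_j\left\{\frac{2B(\sigma_++\sigma_-)^2\log N}{nf(0)}\right\}^{1/3}.
$$
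*Then $\mathfrak R_n^*\sim e_n$. There is an estimator $\hat\theta$, not depending on $B$, such that for every $B>0$ and $\epsilon>0$,*
$$
\mathfrak R_n(\hat\theta)\sim e_n,\qquad \inf_{\mathcal M(B,\Lambda)}P\{|\hat\theta-\theta|\le(1+\epsilon)e_n\}\to1.
$$
*Every interval of half-length at most $(1-\epsilon)e_n$ has worst-case coverage at most $1/2+o(1)$.*

Case (a) covers $\Lambda_{\rm full}$ whenever $\lambda\to\infty$. It also covers every family, of any shape, for which $N$ grows faster than all powers of $\log n$. Case (b), where $\log N\sim\log\log\lambda$, shows that $o(\cdot)$ cannot be replaced by $O(\cdot)$ in (a).

The two constants arise as follows. A background $c(z)$ that bends one way allows a bump on top of it to bend twice as fast the other way. Such a background is unchanged by shears along the boundary, so it can serve a great many metrics at once. Among diagonal metrics, a given background helps at only a bounded number of plausible candidates, and these can be checked at negligible cost.

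The estimator $\hat\theta$ follows this reasoning. It tests each proposed regression function against a long list of kernels with a wide tolerance. It also tests it against a short list, tailored to that function, with a narrow tolerance. Appendix D gives the construction.

## 3 Numerical Results

The sample size needed for a given accuracy scales with $\kappa_j^3$. We bound these quantities by closed-form calculations.

**Proposition 3.1.** $\;2.09<\kappa_0^3<2.75<2.76<\kappa_1^3<3.89$.

*Proof.* For a weight function $w$, define the worst-case bias
$$
b_j(w)=\sup_{u\in\mathcal F+\mathcal C_j}|\langle w,u\rangle-u(0)|.
$$
Then $\kappa_j\le b_j(w)+\|w\|$. Replacing $w$ by $t^{-2}w(\cdot/t)$ and optimizing over $t$ gives $\kappa_j^3\le\frac{27}4b_j(w)\|w\|^2$.

Take the equivalent kernel of the local-linear estimator with Epanechnikov weights along the boundary and triangular weights across it. This is $\frac34(1-x^2)_+\cdot6(1-z)_+(1-2z)$, used with bandwidths $(h_1,h_2)$, and $\|w\|^2=72/(25h_1h_2)$. The first factor has second moment $1/5$. The second has Peano kernel $-z(1-z)_+^3$, whose $L^1$ norm is $1/20$. Hence $b_j(w)\le h_1^2/10+(1+j)h_2^2/20$. Optimizing $h_1/h_2$ yields
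$$
\kappa_0^3\le19.44/\sqrt{50}<2.75,\qquad \kappa_1^3\le19.44/5<3.89.
$$

For the lower bounds, the scaling $t^2u(\cdot/t)$ shows that $\kappa_j^3\ge u(0)^3/\|u\|^2$ for nonzero $u\in\mathcal F+\mathcal C_j$. Use polar coordinates $(t,\alpha)$ about $(0,-1)$, with $\alpha$ measured from the vertical, so that $t\cos\alpha\ge1$ on $\mathcal T$. Let $U_d=\frac12(1+d-t)_+^2$.

The inequality $3\alpha\le2\sin\alpha+\tan\alpha$ on $[0,\pi/2)$ gives $t\arccos(1/t)\le\sqrt{2y}\,(1+y/4)(1+y/3)$ for $y=t-1$. Inserting this in
$$
\|U_d\|^2=\tfrac12\int_1^{1+d}(1+d-t)^4\,t\arccos(1/t)\,dt
$$
and evaluating the beta integrals, we obtain
$$
\frac{U_d(0)^3}{\|U_d\|^2}\ge\frac{3465\sqrt{2d}}{2048\,(1+7d/52+d^2/156)}.\tag{3.1}
$$
On the support of $U_d$, its Hessian has radial eigenvalue $1$ and tangential eigenvalue $-\gamma$, where $0\le\gamma=(1+d)/t-1\le(1+d)\cos\alpha-1$. Thus $U_1\in\mathcal F$, and (3.1) gives $\kappa_0^3>2.09$.

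Now let $d=5/6$. In the polar frame, $\nabla^2U_d+\operatorname{diag}(1,0)$ has first diagonal entry $1+\sin^2\alpha$ and determinant
$$
\cos^2\alpha-\gamma(1+\sin^2\alpha)\ge2-\tfrac{11}6\cos\alpha\,(2-\cos^2\alpha)\ge2-\tfrac{22}9\sqrt{2/3}>0.
$$
Hence $-\operatorname{diag}(1,0)\preceq\nabla^2U_d\preceq I$. It follows that $u(x,z)=U_d(x,\sqrt2z)$ satisfies $u-z^2/2\in\mathcal F$, so $u\in\mathcal F+\mathcal C_1$. Since $\|u\|^2=\|U_d\|^2/\sqrt2$, (3.1) gives $\kappa_1^3>2.766$. ∎

Table 1 collects the results.

**Table 1: Order of the factor lost in sample size, relative to a known metric.**

| Estimators | $\Lambda_{\rm diag}$ | $\Lambda_{\rm full}$ |
|---|---|---|
| Based on Euclidean distance | at least $\lambda^2/\log\lambda$ | at least $\lambda^2/\log\lambda$ |
| Linear | $\log\lambda$ | $\lambda^2$ |
| Unrestricted | $\log\log\lambda$, with constant $\kappa_0$ | $\log\lambda$, with constant $\kappa_1$ |

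## 4 Conclusion

We have determined the cost of an unknown metric at a straight RD boundary. The results support choosing dimension-specific bandwidths from the outcomes, since this can reduce a polynomial loss to an iterated logarithm. Allowing tilted windows costs a logarithm and changes the extremal problem behind the constant.

Several issues remain. First, the exact estimator is a theoretical construction, and we make no claim about its finite-sample performance. Second, for small families other than $\Lambda_{\rm diag}$ we have the rate and, when $N\to\infty$, the lower bound $\kappa_0$, but not the exact constant. Third, we have only bracketed $\kappa_0$ and $\kappa_1$. Finally, curved boundaries, non-Gaussian errors and more than two running variables are not covered.

## Appendix A. Upper bounds on the rates

We use two facts repeatedly. First, $\mathcal F_A$ is closed under $g\mapsto g(r+\cdot)$ for $r\in\mathcal T$. Hence, for a kernel $k$ and any $\phi$ supported in $\mathcal T$,
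$$
|\langle\phi*k_A-\phi,g\rangle|\le B\,b_0(k)\|\phi\|_1\qquad(g\in B\mathcal F_A).\tag{A.1}
$$
Replacing $k$ by $t^{-2}k(\cdot/t)$ multiplies $b_0(k)$ by $t^2$ and leaves $\|k\|_1$ unchanged.

Second, for bounded and compactly supported $\phi$ and $\psi$,
$$
\int|\phi_A\psi_{\tilde A}|+\|\phi_A*\psi_{\tilde A}\|^2\le C_{\phi,\psi}\,e^{-\rho(A,\tilde A)}.\tag{A.2}
$$
To see this, apply $A^{-1}$. One support then lies in a fixed disc, and the other lies in a strip of width $O(e^{-\rho})$. This bounds both the integral and the supremum of the convolution. Finally use $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$.

**Lemma A.1.** *Define $h$ by (2.2) with any $\ell\ge\log2$, and let $\varrho_n$ satisfy $h\varrho_n\to0$. There is a design event $\mathcal E_n$ with $P(\mathcal E_n^c)=O(n^{-2})$ on which the following holds. Uniformly over $\mathcal M(B,\Lambda)$ and over $\phi$ supported in $\mathcal T\cap\{|r|\le\varrho_n\}$, the variable $\langle\phi,\hat g-g_0\rangle$ is Gaussian given the design, with*
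$$
|\text{mean}|\le Cn^{2a-1/3}\|\phi\|_1,\qquad \text{variance}\le(1+o(1))\|\phi\|^2/(2\ell).
$$

*Proof.* For each square $S$, let $p_S$ be an orthonormal basis of the affine functions under the uniform distribution on $S$, with first element $1$. Put $\Gamma_S=(ns_n^2)^{-1}\sum_{R_i\in S}p_S(R_i)p_S(R_i)^\top$. Let $\mathcal E_n$ be the event that $\|\Gamma_S-E\Gamma_S\|\le n^{-1/12}$ for all $S$. Bernstein's inequality gives the probability bound.

On $\mathcal E_n$, the eigenvalues of $\Gamma_S$ are bounded above and away from zero. For squares that meet $\{|r|\le h\varrho_n\}$, they converge uniformly to $f(0)$.

On each square, the regression function is within $O(\lambda^2s_n^2)$ of a plane, so the conditional bias of $\hat m$ has this order. Dividing by $h^2$ gives the bound on the mean.

For any $\varphi$, Bessel's inequality gives $|\int_S\varphi p_S|^2\le s_n^2\int_S\varphi^2$. Thus, on the relevant squares, $\int_S\varphi\hat m$ has variance at most $(1+o(1))\sigma_\pm^2\int_S\varphi^2/(nf(0))$. Summing over the conditionally independent squares bounds the variance by
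$$
(1+o(1))\frac{\|\phi\|^2}{nf(0)h^6}\left(\frac{\sigma_+^2}{\tau_+^2}+\frac{\sigma_-^2}{\tau_-^2}\right)=(1+o(1))\frac{\|\phi\|^2}{2\ell}.\qquad∎
$$

When $\ell=O(\log n)$, we may take $\varrho_n=C\lambda$, because $a<1/6$.

*Proof of the upper bound in Theorem 2.1.* Choose $A_0\in\Lambda_1$ with $g_0\in e^2B\mathcal F_{A_0}$. Write $T_A=\langle k_A,\hat g\rangle$, and let $\Delta(A)$ be the criterion that defines $\hat A$. Since convolution commutes,
$$
|T_{\hat A}-T_{A_0}|\le\Delta(\hat A)+\Delta(A_0)\le2\Delta(A_0).
$$
By (A.1) and Lemma A.1, on $\mathcal E_n$ we have
$$
|T_{\hat A}-g_0(0)|\le C+3\max_i|\xi_i|,\tag{A.3}
$$
where the $\xi_i$ are $N+1$ centered Gaussian variables with variances $O(1/\ell)$. The right side has a bounded fourth moment. If $N\to\infty$, it is also below a constant $K$ with probability tending to one. Off $\mathcal E_n$, the error of $\bar\theta$ is at most $2$. ∎

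*Proof of the upper bounds in Proposition 2.2.* We use $h^2\langle W,\hat g\rangle1_{\mathcal E_n}$, taking $\ell=N$ in (2.2). By Lemma A.1 it suffices to find a suitably supported $W$ with
$$
|\langle W,g_0\rangle-g_0(0)|=O(1),\qquad \|W\|^2=O(N),\qquad \|W\|_1=O(\log n).
$$
For $\Lambda_{\rm full}$, the choice $W=\lambda^2k(\lambda\,\cdot)$ works because $g_0\in B\lambda^2\mathcal F$. Here $\varrho_n=O(1/\lambda)$.

For $\Lambda_{\rm diag}$, we use Smolyak's (1963) combination. Let $\pi$ be a bounded function on $[0,1]$ with integral one and first moment zero. Put $\pi_i=2^{-i}\pi(2^{-i}\cdot)$ and $J=\lceil\log_2\lambda\rceil$, and set
$$
W=\sum_{i=-J}^J\pi_i\otimes\pi_{-i}-\sum_{i=-J}^{J-1}\pi_{i+1}\otimes\pi_{-i}.
$$
Terms with indices $i$ and $i'$ have inner product $O(2^{-|i-i'|})$. Hence $\|W\|^2$ and $\|W\|_1$ are $O(J)$.

For some $|l|\le J$, we have $|\partial_x^2g_0|\le4^{1-l}B$ and $|\partial_z^2g_0|\le4^{1+l}B$. Regroup the sum as
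$$
W=\pi_l\otimes\pi_{-l}+\sum_{i>l}\pi_i\otimes(\pi_{-i}-\pi_{1-i})+\sum_{i<l}(\pi_i-\pi_{i+1})\otimes\pi_{-i}.
$$
The first term has bias $O(1)$. By Taylor's formula in $z$ or in $x$, the term with index $i$ contributes $O(4^{-|i-l|})$. ∎

## Appendix B. The extremal problems

Part (b) below is a localized form of the usual duality of optimal recovery (Micchelli and Rivlin, 1977).

**Lemma B.1.** *Let $j\in\{0,1\}$ and $B,\eta>0$.*

*(a) There are $B'<B$ and smooth functions $c\in B'\mathcal C_j$ and $u$ such that $u$ has compact support, $u+c\in B'\mathcal F$, $\|u\|<1$ and $u(0)>\kappa_jB^{1/3}-\eta$.*

*(b) There is a kernel $w$ with $Bb_j(w)+\|w\|\le\kappa_jB^{1/3}+\eta$.*

*Proof.* The maps $u\mapsto B^{1/3}u(B^{1/3}\cdot)$ and $w\mapsto B^{2/3}w(B^{1/3}\cdot)$ reduce the claims to $B=1$.

Let $D=[-2M,2M]\times[0,2M]$ with $M$ large. Take a smooth cutoff $0\le\chi\le1$ supported in $D$, with $\chi(0)=1$ and with first and second derivatives of order $1/M$. Suppose that $c\in\mathcal C_j$, $u+c\in\mathcal F$ and $\|u\|_{L^2(D)}\le1$. Since $u\in2\mathcal F$, Taylor's formula on unit squares bounds $u$ and $\nabla u$ on $D$ by an absolute constant. Therefore, almost everywhere,
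$$
\nabla^2(\chi u+c)=\chi\nabla^2(u+c)+(1-\chi)\nabla^2c+O(1/M),
$$
and so
$$
\chi u+c\in(1+C/M)\mathcal F.\tag{B.1}
$$

For (a), apply (B.1) to a nearly optimal $u$. Average the translates of $\chi u$ and of $c$ against a smooth probability density supported near $0$ in the interior of $\mathcal T$. Then multiply both by a factor slightly below $(1+C/M)^{-1}$.

For (b), define on $L^2(D)$
$$
\Phi(y)=\sup\{u(0):u\in\mathcal F+\mathcal C_j,\ \|u-y\|_{L^2(D)}\le1\}.
$$
This function is concave, never equals $+\infty$, and is bounded on the unit ball. It therefore has a supergradient $w$ at $0$, and $w\ne0$ because the class contains all constants. Taking $y=u-w/\|w\|$ gives
$$
u(0)\le\Phi(0)+\langle w,u\rangle-\|w\|.
$$
By symmetry of the class and (B.1), $b_j(w)+\|w\|\le\Phi(0)\le(1+C/M)\kappa_j$.

Symmetrizing $w$ in $x$ increases neither term. Finally, convolve $w$ with $t^{-2}k(\cdot/t)$. The result is a kernel, its bias exceeds $b_j(w)$ by at most $O(t^2)$ by (A.1), and its norm tends to $\|w\|$ as $t\to0$. ∎

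## Appendix C. Lower bounds

Suppose that $N\to\infty$, and take $u$, $c$ and $B'$ from Lemma B.1(a).

**(Step 1) A testing bound.** Assume that there are a function $g_*$ with $g_*(0)=0$ and $(2\log\ell)$-separated sets $S_\pm\subset\Lambda$ such that
$$
\log|S_\pm|\ge(1-o(1))\ell,\qquad g_*\pm u_A\in B\mathcal F_A\quad(A\in S_\pm).\tag{C.1}
$$
Associate with a function $g$ the model $m_\pm(r)=\pm\tau_\pm^2h^2g(\pm r/(\tau_\pm h))$, whose target is $h^2g(0)$. Let $P_*$ be the law for $g_*$. Let $P_\pm$ be the uniform mixtures of the laws for $g_*\pm u_A$, $A\in S_\pm$. For large $n$, their components belong to $\mathcal M(B,\Lambda)$ and have targets $\pm h^2u(0)$.

We show that $P_\pm-P_*\to0$ in total variation. The argument is the standard truncation of likelihood ratios (compare Dümbgen and Spokoiny, 2001).

Under $P_*$ and given the design, the likelihood ratios of the components are $L_A=\exp(Z_A-V_{AA}/2)$, where $(Z_A)$ is centered Gaussian with covariance $(V_{A\tilde A})$. Each $V_{A\tilde A}$ is a sum of $n$ independent terms of size $O(h^4)$, with total variance $O(h^4\ell)$. From $\sum_\pm\tau_\pm^6/\sigma_\pm^2=(\sigma_++\sigma_-)^{-2}$ and (A.2),
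$$
EV_{AA}=(2+o(1))\ell\|u\|^2,\qquad |EV_{A\tilde A}|\lesssim\ell\, e^{-\rho(A,\tilde A)}\le1/\ell\quad(A\ne\tilde A).
$$
There are $O(n)$ pairs. By Bernstein's inequality, with probability tending to one every $V_{A\tilde A}$ is within $h$ of its mean. We condition on such a design.

Fix $q\in(\|u\|^2,1)$ and put $L'_A=L_A1\{\log L_A\le q\ell\}$. Then $EL'_A=P\{N(V_{AA}/2,V_{AA})\le q\ell\}\to1$ uniformly in $A$, and
$$
E\Big(|S_\pm|^{-1}\sum_{A\in S_\pm}L'_A\Big)^2\le e^{q\ell}/|S_\pm|+e^{o(1)}\to1.
$$
The truncated average thus tends to $1$ in $L^2$. The discarded part has mean $o(1)$, which proves the convergence in total variation.

Let $\vartheta=h^2u(0)$. Integrating $(\hat\theta-\vartheta)^2+(\hat\theta+\vartheta)^2\ge2\vartheta^2$ against $\min(dP_+,dP_-)$ gives $\mathfrak R_n^*\ge(1-o(1))\vartheta$. An interval of half-length below $\vartheta$ cannot contain both $\pm\vartheta$, so its worst-case coverage is at most $1/2+o(1)$. Since $\eta$ in Lemma B.1 is arbitrary, it remains to verify (C.1).

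**(Step 2) Arbitrary families, with $j=0$.** By (2.1), $\Lambda_1$ has a $(2\log\ell)$-separated subset $S$ with $|S|\gtrsim N/\ell^4$. Take $g_*=0$ and $S_\pm=S$. This proves the lower bounds in Theorem 2.2(b), and the one in Theorem 2.1 when $N\to\infty$.

If $N$ is bounded, use the two-point argument of Proposition 2.2 with a single $A$, in which case it applies to every estimator. Passing to subsequences completes Theorem 2.1.

**(Step 3) Two clusters of metrics.** Now let $j=1$ and $\log\log\lambda=o(\ell)$, and fix a small $\epsilon>0$. The lower right entries of the matrices in $S$ lie in $[1/\lambda,\lambda]$. By the pigeonhole principle, there are a diagonal $A_0\in G$ and a set $S'\subset S$ with $|S'|\gtrsim\epsilon|S|/\log\lambda$ whose members have the form
$$
A=A_0\begin{pmatrix}1&\nu\\0&1\end{pmatrix}\begin{pmatrix}1/t&0\\0&t\end{pmatrix},\qquad1\le t\le e^\epsilon,\quad|\nu|\le\lambda^2.
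$$
Distinct members satisfy $\ell^2\le\|A^{-1}\tilde A\|\le e^{2\epsilon}(1+|\nu-\tilde\nu|)$. Hence $\ell\le|\nu-\tilde\nu|\le2\lambda^2$ for large $n$. For some $T\ge\ell$, the number of pairs with $T\le|\nu-\tilde\nu|<2T$ is therefore $\gtrsim|S'|^2/\log\lambda$.

Cut the line into intervals of length $\epsilon T$, and let $n_i$ count the values of $\nu$ in interval $i$. Call two intervals *linked* if they contain such a pair. Each interval is linked to $O(1/\epsilon)$ others. Since $n_in_l\le(n_i+n_l)\min(n_i,n_l)$,
$$
\frac{|S'|^2}{\log\lambda}\lesssim\sum_{\rm linked}n_in_l\lesssim\frac{|S'|}{\epsilon}\max_{\rm linked}\min(n_i,n_l).
$$
Let $S_+$ and $S_-$ be the matrices in a maximizing pair of intervals. Then $|S_\pm|\gtrsim\epsilon^2N/(\ell^4\log^2\lambda)$, so $\log|S_\pm|\ge(1-o(1))\ell$. The two intervals contain points $\nu_+$ and $\nu_-$ with $|\nu_+-\nu_-|\ge T$.

**(Step 4) The background.** Extend $c$ to $\mathbb R$ by its quadratic Taylor polynomial at $0$. Define
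$$
g_*\circ A_0(x,z)=c\Big(\frac{x-\nu_-z}{\nu_+-\nu_-}\Big)-c\Big(\frac{x-\nu_+z}{\nu_--\nu_+}\Big),
$$
so that $g_*(0)=0$. For $A\in S_+$, substituting $(x/t+\nu tz,\ tz)$ gives
$$
g_*\circ A(r)=c\big(z+l_1(r)\big)-c\big(l_2(r)\big),
$$
where $l_1$ and $l_2$ are linear forms of norm $O(\epsilon+1/T)$. For large $n$, the Hessian of this function is $\operatorname{diag}\{0,c''(z+l_1(r))\}+O(\epsilon)$.

Off the support of $u$, the Hessian of $g_*\circ A+u$ thus has norm at most $B'+O(\epsilon)$. On that compact support, continuity of $c''$ makes it uniformly close to $\nabla^2(c+u)$, which has norm at most $B'$. Hence $g_*\circ A+u\in B\mathcal F$ when $\epsilon$ is small.

For $A\in S_-$, the two terms of $g_*$ exchange roles, and $g_*\circ A-u\in B\mathcal F$. This verifies (C.1) and proves the lower bounds in Theorem 2.2(a). ∎

## Appendix D. The exact upper bound

Fix $\eta\in(0,1)$ and $\bar B>0$. We first construct an estimator for all $B\le\bar B$. In this appendix, $\alpha\approx\beta$ means $|\alpha-\beta|\le C_0\eta$, where $C_0$ denotes an absolute constant.

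**(Step 1) Grids and kernels.** Choose $\delta>0$ and a finite set $\mathcal B$ such that each $B\le\bar B$ has a $B_0\in\mathcal B$ with $Be^{2\delta}\le B_0$ and $B_0^{1/3}\le B^{1/3}+\eta$. Put $B^*=\max\mathcal B$. Let $\Lambda_*$ be a maximal $\delta$-separated subset of $\Lambda$. By (2.1), $|\Lambda_*|=O(N)$.

For $B\in\mathcal B$, let $w^B$ be the kernel of Lemma B.1(b). Choose a kernel $k$ so narrow that
$$
2(\|w^B\|_1+\|k\|_1)\,B^*b_0(k)\le\eta\qquad(B\in\mathcal B).\tag{D.1}
$$
Put $\psi=w^B-k$. We suppress the dependence on $B$, and every choice below is made for all $B\in\mathcal B$.

The marginal $\int\psi\,dx$ has vanishing moments of orders $0$ and $1$. It therefore equals $\Psi''$ for some $\Psi\in C_c^\infty(0,\infty)$. Let $q(x,z)=\zeta(x)\Psi(z)$, where $\zeta$ is a smooth, even, compactly supported probability density. Then $\psi-\partial_z^2q$ is even in $x$ and integrates to zero in $x$. It thus equals $\partial_x^2p$ for a smooth $p$ with compact support in the interior of $\mathcal T$. We obtain
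$$
\psi=\phi^++\phi^-,\qquad\phi^+=\partial_x^2p,\quad\phi^-=\partial_z^2q,\qquad\|\phi^\pm\|_1\le2\|\psi\|_1,
$$
and
$$
\|q\|_1=\sup_{c\in\mathcal C_1}|\langle\psi,c\rangle|\le b_1(w^B)-b_0(w^B)+b_0(k).\tag{D.2}
$$

For a unit vector $v$ with $v_1\ge0$, let
$$
\omega_v=\psi-\partial_v^2p,\qquad\bar\omega_v(r)=\frac1{2M}\int_{-M}^M\omega_v(r-sv)\,ds.
$$
Uniformly in $v$, we have $\|\bar\omega_v\|^2\le\|\omega_v\|_1\|\bar\omega_v\|_\infty=O(1/M)$. Fix $M$ so that $\|\bar\omega_v\|\le\eta/2$. Next fix $\epsilon>0$ so that $3\epsilon B^*\|p\|_1\le\eta$ and so that the supports of $p$ and $q$ lie at distance more than $M\epsilon$ from the boundary.

Then take a large constant $L$, and call $A$ and $\tilde A$ *far* if $\rho(A,\tilde A)>L$. Each requirement on $L$ below involves only the constants already chosen. Last, choose a kernel $k^\circ$ with $B^*e^{2L}b_0(k^\circ)\le\eta$.

**(Step 2) Candidates and exceptional metrics.** A *candidate* is a triple $(g,A,B)$ with $A\in\Lambda_*$, $B\in\mathcal B$ and $g\in B\mathcal F_A$. For measurability, we restrict $g$ to a countable subset that is dense for locally uniform convergence. To each candidate $(\tilde g,\tilde A,\tilde B)$ we attach a set of *exceptional* members of $\Lambda_*$.

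*Case (a).* For $A$ far from $\tilde A$, put $E=A^{-1}\tilde A$. Let $v=v(A,\tilde A)$ be the leading left singular vector of $E$, with $v_1\ge0$. Then $|E^{-1}v|=1/\|E\|$. We call $A$ exceptional if $|v_2|>\epsilon$.

To count these metrics, write $E=\left(\begin{smallmatrix}t&\mu\\0&1/t\end{smallmatrix}\right)$. The vector $\|E\|v$ is the image under $E$ of a unit vector, so $\|E\||v_2|\le1/t$. As $|\mu|\le\|E\|$, an exceptional $A$ has $|\mu t|\le1/\epsilon$. Moreover,
$$
A=\tilde A\operatorname{diag}(1/t,t)\begin{pmatrix}1&-\mu t\\0&1\end{pmatrix},\qquad|\log t|\le2\log\lambda.
$$
Thus $A$ lies within distance $\log(1+1/\epsilon)$ of a fixed curve of length $4\log\lambda$. By (2.1), there are $O(\log\lambda)=N^{o(1)}$ exceptional metrics.

*Case (b).* Identify $\operatorname{diag}(e^s,e^{-s})$ with $s$, and $\tilde A$ with $\tilde s$. Let $t^+$ be the smallest grid point above $\tilde s+L$ with $|\langle\phi^+_{t^+},\tilde g\rangle|>4\eta$. Let $t^-$ be the largest grid point below $\tilde s-L$ with $|\langle\phi^-_{t^-},\tilde g\rangle|>4\eta$. Whenever these points exist, we call the grid points in $[t^+,t^++L]$ and $[t^--L,t^-]$ exceptional. Taking the union over $B\in\mathcal B$ gives $O(1)$ exceptional metrics.

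**(Step 3) The tests.** A candidate $(g,A,B)$ is *accepted* if $|\langle\phi,\hat g-g\rangle|$ is within the stated tolerance for every $\phi$ in the following lists.

1. All functions $w^{B_1}_{A_1}$ with $A_1\in\Lambda_*$ and $B_1\in\mathcal B$. The tolerance is $\|w^{B_1}\|+\eta$.
2. For every far pair $(A_1,A_2)$ in $\Lambda_*$, the function $k_{A_1}*k_{A_2}$. In case (a), we add $(\bar\omega_v)_{A_1}$ if $v=v(A_1,A_2)$ has $|v_2|\le\epsilon$. In case (b), we add $\phi^\pm_{A_1}*k_{A_2}$. The tolerance is $\eta$.
3. The candidate's own list: $w^B_A$ and $k_A$, all $k^\circ_{A_1}$ with $A_1\in\Lambda_*$ not far from $A$, and all $k_{A_1}$ with $A_1$ exceptional for the candidate. The tolerance is $\eta$.

All these functions are supported in $\mathcal T\cap\{|r|\le C\lambda\}$, and their $L^1$ and $L^2$ norms are bounded in $n$. By (A.2), for large $L$ every member of list 2 has norm at most $\eta/2$.

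For the true $B\le\bar B$, there is a nonrandom candidate $(g,A_0,B_0)$ with $B_0^{1/3}\le B^{1/3}+\eta$ and $|g-g_0|\le1/n$ on that half-disc. By Lemma A.1 and the Gaussian tail bound, on $\mathcal E_n$ its rejection probability is at most
$$
O(N)\,e^{-(1+\gamma)\ell}+O(N^2)\,e^{-(4-o(1))\ell}+N^{o(1)}e^{-\gamma\ell}
$$
for some $\gamma>0$. This tends to zero uniformly.

**(Step 4) Comparing accepted candidates.** We claim that any two accepted candidates $(g,A,B)$ and $(\tilde g,\tilde A,\tilde B)$ satisfy
$$
|g(0)-\tilde g(0)|\le\kappa_j(B^{1/3}+\tilde B^{1/3})+C_0\eta.\tag{D.3}
$$
If $A$ and $\tilde A$ are not far, then $k^\circ_A$ is in both candidates' own lists. Hence $g(0)\approx\langle k_A^\circ,g\rangle\approx\langle k_A^\circ,\tilde g\rangle\approx\tilde g(0)$.

Suppose that they are far. By (A.1), (D.1) and list 2,
$$
\langle k_A,\tilde g\rangle\approx\langle k_A*k_{\tilde A},\tilde g\rangle\approx\langle k_A*k_{\tilde A},g\rangle\approx\langle k_{\tilde A},g\rangle.
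$$
By symmetry, it is enough to prove
$$
|g(0)-\langle k_A,\tilde g\rangle|\le\kappa_jB^{1/3}+C_0\eta.\tag{D.4}
$$
If $A$ is exceptional for the second candidate, then $k_A$ is in both own lists. In that case $g(0)\approx\langle k_A,g\rangle\approx\langle k_A,\tilde g\rangle$.

Otherwise, list 3 for $g$ and list 1 for $\tilde g$ give
$$
|g(0)-\langle w^B_A,\tilde g\rangle|\le Bb_0(w^B)+\|w^B\|+2\eta.
$$
By the choice of $w^B$, (D.4) follows once we show, for nonexceptional $A$,
$$
|\langle\psi_A,\tilde g\rangle|\le B\{b_j(w^B)-b_0(w^B)\}+C_0\eta.\tag{D.5}
$$

**(Step 5) Proof of (D.5) in case (a).** Since $\tilde g\circ A=(\tilde g\circ\tilde A)\circ E^{-1}$, we have $|\partial_v^2(\tilde g\circ A)|\le B^*e^{-2L}$. Integration by parts removes the term $\partial_v^2p$ from $\psi$, and symmetric averaging along $v$ has only a second-order effect. Hence, for large $L$,
$$
|\langle\psi-\bar\omega_v,\tilde g\circ A\rangle|\le(\|p\|_1+M^2\|\omega_v\|_1)B^*e^{-2L}\le\eta.
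$$
All translates stay inside $\mathcal T$ because $|v_2|\le\epsilon$. By list 2, $\langle\bar\omega_v,\tilde g\circ A\rangle\approx\langle\bar\omega_v,g\circ A\rangle$.

Now $\omega_v=\partial_z^2q+(\partial_x^2-\partial_v^2)p$ and $g\circ A\in B\mathcal F$. In particular, $|(\partial_x^2-\partial_v^2)(g\circ A)|\le2B|v-(1,0)|\le3\epsilon B$. Integrating each translate by parts gives
$$
|\langle\bar\omega_v,g\circ A\rangle|\le B\|q\|_1+3\epsilon B\|p\|_1.
$$
Together with (D.1), (D.2) and the choice of $\epsilon$, this proves (D.5) for $j=1$.

**(Step 6) Proof of (D.5) in case (b).** Identify $A$ with $s$, and suppose that $s>\tilde s+L$. The opposite case is the same with $\phi^+$ and $\phi^-$ exchanged. For any $t$,
$$
|\partial_x^2(g\circ\operatorname{diag}(e^t,e^{-t}))|\le B^*e^{2(t-s)},\qquad|\partial_z^2(\tilde g\circ\operatorname{diag}(e^t,e^{-t}))|\le B^*e^{2(\tilde s-t)}.
$$
The second bound gives $|\langle\phi^-_s,\tilde g\rangle|\le B^*e^{-2L}\|q\|_1\le\eta$ for large $L$.

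For a grid point $t\in(\tilde s+L,s-L)$, apply (A.1) with (D.1), then list 2, and then the first bound. For large $L$, this yields
$$
|\langle\phi^+_t,\tilde g\rangle|\le3\eta+|\langle\phi_t^+*k_{\tilde s},g\rangle|\le3\eta+B^*e^{-2L}\|p\|_1\|k\|_1\le4\eta.
$$
If $|\langle\phi_s^+,\tilde g\rangle|$ exceeded $4\eta$, then $t^+$ would exist and lie in $[s-L,s]$. This would make $s$ exceptional. Therefore $|\langle\psi_s,\tilde g\rangle|\le5\eta$, which is (D.5) for $j=0$.

**(Step 7) The estimator.** Let
$$
U=\sup\{g(0)-\kappa_jB^{1/3}:(g,A,B)\text{ is accepted}\}.
$$
When the candidate from Step 3 is accepted, (D.3) gives $|U-g_0(0)|\le\kappa_jB^{1/3}+C_0\eta$ for large $n$.

Project $U$ onto $[T_{\hat A}-K,T_{\hat A}+K]$, where $T_{\hat A}$ and $K$ are those of (A.3) for the curvature bound $\bar B$. Multiply by $h^2$ and truncate to $[-1,1]$. With probability tending to one, the projection interval contains $g_0(0)$, so the error is at most $(\kappa_jB^{1/3}+C_0\eta)h^2$.

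On $\mathcal E_n$, the error divided by $h^2$ has a bounded fourth moment by (A.3). Off $\mathcal E_n$, the error is at most $2$. By the Cauchy–Schwarz inequality, the risk is at most $(\kappa_jB^{1/3}+C_0\eta+o(1))h^2$, uniformly in $B\le\bar B$.

Finally, carry out the construction with $\eta=1/i$ and $\bar B=i$ for $i=2,3,\dots$. Choose increasing integers $n_i$ such that, for $n\ge n_i$, both the failure probability and the $o(1)$ term of the $i$th estimator are below $1/i$. Let $\hat\theta$ be the $i$th estimator for $n_i\le n<n_{i+1}$. It does not depend on $B$, and $\kappa_jB^{1/3}h^2\sim e_n$. Together with Appendix C, this proves Theorem 2.2. ∎
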